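# Deal Again: On Exact Listwise Reranking Without Repair Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Dealing $N=Hw$ candidates into $H$ listwise calls of $w$ passages, followed by one final call, guarantees only the top $w/H$. We ask how many times the candidates must be dealt for two rounds to return the true top $k$ on every list. We show that $d\ge2$ concurrent deals, read together by transitivity, leave $O(k(N/k)^{1/d})$ passages in contention, plus a polylogarithmic number per call. For $w/H\le k\le w$, no first round of $dH$ calls improves the main term by more than a constant factor, and this factor tends to one as $d$ and $(N/k)^{1/d}$ grow. Two deals therefore return the exact top $w$ in two rounds and $O(H)$ calls for $N$ up to nearly $w^3$, where any schedule that opens with a single split needs $\Omega(H^2)$. If the second round must remain one call, the optimum is $\Theta(H\log(N/k)/\log(w/k))$ calls, for $k\le w/2$ and $w/H$ at least polylogarithmic. Quota rules attain neither bound.

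## 1 Introduction

A listwise reranker orders a window of at most $w$ passages per call [11]. A longer list needs a *schedule* of calls, whose latency is largely set by its number of rounds. Clavié et al. [6] recently showed that two rounds do well in practice. Their schedule, DealRank, deals $N=Hw$ candidates round-robin into $H$ hands and sends the best $q=w/H$ of each to a final call. They prove that dealing minimizes the expected number of top passages that this quota cuts, under a simple retriever model. They also observe that the schedule is certain of its top $q$ only, which in their experiments is four passages out of ten.

BlitzRank [1] obtains certainty by issuing repair calls until transitivity certifies its answer, so its number of rounds depends on the query. The alternative is to spend more in the first round, by dealing the same candidates several times and ranking all hands at once. JointRank [7] uses overlapping calls to estimate a ranking in a single round. In this paper, we ask what overlap can *guarantee*: how much does each further deal buy, and how many deals make repair unnecessary?

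The closest result for listwise calls is due to Gelles et al. [8], who sort in two rounds with $O(\max\{N^{3/2}/w^2,N/w\})$ calls using random pivots. That count holds with high probability, and their deterministic schedules use one round and $\Theta(H^2)$ calls. For pairwise comparisons, Braverman et al. [4] show that the sorted top $k$ costs $\Theta(N\sqrt k+N^{4/3})$ in two randomized rounds. The use of expansion to deduce many relations from one deterministic round goes back to Pippenger [9] and Ajtai et al. [2], and our upper bound follows this idea. Our lower bound builds on the random-subset argument behind degree bounds for dispersers [10]. To our knowledge, the case where each passage enters only two, three or $d$ wide calls has not been analyzed.

### 1.1 Contribution

We answer both questions up to constant factors.

First, $d$ deals leave about $k(N/k)^{1/d}$ passages that could still be in the top $k$, and no choice of $dH$ calls does better (Propositions 1 and 2). The same deals are optimal at every retriever depth $R$, with $R$ in place of $N$, among first rounds that use the top $R$ passages $d$ times on average. Both statements hold up to an additive term, and the deals are explicit when $H^d\le R$.

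Second, this determines the trade-off between the two rounds (Proposition 4). A second deal lowers the cost of the exact top $w$ from $\Theta(H^2)$ calls to $\Theta(H)$, the order needed just to read the list.

Third, with a single final call, each deal multiplies the retriever depth to which the schedule is exact by $\Theta(w/k)$ (Proposition 5). For $k=w/2$, the ratio used in [6], exactness on every list costs $\Theta(H\log H)$ calls.

Finally, these gains require inference across hands. Any rule that judges a passage by its own hands alone needs $\Omega(H^2)$ calls for that task (Proposition 6).

## 2 Deals and Contenders

**Setting.** A retriever orders $N=Hw$ passages, where $H,w\ge2$. We write $q=w/H$ and take $1\le k\le w$. As in [6], the ranker is *consistent*: it orders every call of at most $w$ passages by one unknown ranking, the *list*, whose first $k$ passages form the true top $k$. "The top $R$" always refers to the retriever's order, with $R\le N$.

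A deterministic schedule is *exact to depth $R$* if it returns the true top $k$, in order, whenever these lie in the top $R$. It is *exact* if this holds for $R=N$. An exact schedule makes at least $H$ calls, since every passage must enter one. All implied constants are absolute.

**Deals.** Cut the retriever's order into runs of $H$ consecutive ranks. A *deal* gives each of $H$ hands one passage from each run. These are the splits that [6] proves optimal in expected cuts. We use two kinds.

- A *shuffled deal* hands out each run in an independent, uniformly random order.
- The $d$ *digit deals* number the ranks from zero and write them in base $H$, with digits $a_0,a_1,\ldots$ from the least significant. A passage goes to hand $a_0$ of the first deal, and to hand $a_0+a_i \bmod H$ of deal $i+1$, for $1\le i<d$. This is the usual row-and-column layout, sheared so that every split is a deal.

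**Contenders.** After the first round, a passage $y$ *beats* another passage $x$ if there is a chain from $y$ to $x$ in which each passage was ranked above the next in some call. A *contender* is a passage beaten by fewer than $k$ others. In the terms of [1], its in-reach has size below $k$. Every true top-$k$ passage is a contender. One deal leaves exactly $Hk$ contenders, the best $k$ of each hand, and further deals leave far fewer.

**Proposition 1.** *Let $d\ge2$, and put*
$$M=dH,\qquad \lambda=\ln(2MN^2),\qquad E=M\bigl(1+(\lambda+1)\ln k\bigr).$$
*With probability at least $1-1/N$, $d$ independent shuffled deals have the following property. For every list, every $k$ and every $R$, the number of contenders in the top $R$ is at most*
$$\frac d{d-1}\,k\Bigl(\frac{2R}{k}\Bigr)^{1/d}+E. \tag{1}$$
*For $R\ge H^d$, the digit deals satisfy (1) with $\lambda=0$, and with $R$ in place of $2R$ if $H^d$ divides $R$.*

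The randomness serves only to choose the deals, once. The schedule is then fixed, and the bound holds on all lists.

*Proof.* Say that a set $U$ of hands *encloses* a passage if all $d$ hands of that passage belong to $U$. We first show that few hands enclose few passages. We then show that, if there were many contenders, the set of passages beating one of them would grow past $k$.

*Step 1: enclosure.* We claim that every set of $u\ge1$ hands encloses at most
$$A(u/M)^d+\lambda u \tag{2}$$
passages of the top $R$, with $A=2R$.

Let $U$ contain $u_i$ hands of deal $i$, and put $p=\prod_i(u_i/H)$. By the AM–GM inequality, $p\le(u/M)^d$. In shuffled deal $i$, any $s$ given passages of one run all fall in $U$ with probability $\binom{u_i}{s}/\binom Hs\le(u_i/H)^s$. Runs and deals are independent, so any $t$ given passages are all enclosed with probability at most $p^t$.

Let $X$ count the enclosed passages of the top $R$, and let $\mu=R(u/M)^d$. Then $\mathbb E\binom Xt\le\mu^t/t!$, so
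$$\mathbb E\,e^X=\sum_{t\ge0}(e-1)^t\,\mathbb E\binom Xt\le e^{2\mu}.$$
Markov's inequality gives $\Pr(X>2\mu+\lambda u)\le e^{-\lambda u}$. Summing over $R$ and $U$, the claim fails with probability at most
$$N\sum_{u\ge1}M^ue^{-\lambda u}=\frac N{2N^2-1}\le\frac1N .$$

Under the digit deals, the $d$ hands of a passage determine its last $d$ digits. Hence $U$ encloses at most $\lceil R/H^d\rceil\prod_iu_i$ passages of the top $R$. This gives (2) with $\lambda=0$ and $A=H^d\lceil R/H^d\rceil$, which is at most $2R$ for $R\ge H^d$ and equals $R$ if $H^d$ divides $R$.

*Step 2: a draft.* Let $S$ be the set of contenders in the top $R$, which we may assume nonempty, and let $J=\lceil |S|/M\rceil-1$. For the analysis only, hold a draft in $J$ stages. In each stage, every hand in turn takes its best passage of $S$ that no hand has yet taken, if it has one. At most $MJ<|S|$ passages are taken, so some $x\in S$ is never taken.

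Let $D$ consist of $x$ and the passages of $S$ that beat $x$. Since $x$ is a contender, $|D|\le k$. Let $D_j$ be the part of $D$ still untaken after $j$ stages, and let $f_j=|D_j|$, so that
$$1\le f_J\le\dots\le f_0\le k.$$
Let $v_j$ be the number of hands that meet $D_j$. These hands enclose $D_j$, so (2) gives
$$f_j\le A(v_j/M)^d+\lambda v_j. \tag{3}$$

Now let $j\ge1$. A hand that meets $D_j$ holds a passage of $D$ that remained available throughout stage $j$. In that stage it therefore took a passage that it ranks higher. The taken passage beats $x$, and so lies in $D_{j-1}\setminus D_j$. Different hands take different passages, which yields
$$f_{j-1}\ge f_j+v_j. \tag{4}$$

*Step 3: counting stages.* Define
$$\varphi(f)=\frac{(A/f)^{1/d}}M+\frac\lambda f,\qquad z=\frac{v_j}{M}\Bigl(\frac A{f_j}\Bigr)^{1/d}.$$
Inequality (3) reads $1\le z^d+\lambda v_j/f_j$. Either $z\ge1$ or $z\ge z^d$, so in both cases $v_j\varphi(f_j)=z+\lambda v_j/f_j\ge1$.

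The function $\varphi(f)$ is decreasing and $f\varphi(f)$ is increasing. With (4), this gives
$$\int_{f_j}^{f_{j-1}}\varphi\;\ge\; v_j\varphi(f_{j-1})\;\ge\; v_j\varphi(f_j)\frac{f_j}{f_{j-1}}\;\ge\;\frac{f_j}{f_{j-1}}\;\ge\;1-\ln\frac{f_{j-1}}{f_j}.$$
Summing over $j=1,\ldots,J$,
$$J\le\int_1^k\varphi+\ln k\le\frac d{d-1}\cdot\frac{A^{1/d}k^{1-1/d}}M+(\lambda+1)\ln k.$$
Since $|S|\le M(J+1)$, the bound (1) follows. ∎

For $N=10{,}000$, $w=100$ and $k=50$, one deal leaves 5,000 contenders, and two digit deals leave at most 2,396 on every list. The proof never uses consistency, so this bound on the second round's workload holds for any ranker that returns permutations. Consistency is needed only for the contenders to include the true top $k$.

**Isolated blocks.** We now allow any first round, whether or not it consists of deals. Call a family of disjoint sets of $k$ passages *isolated blocks* if no first-round call meets two of them. The first round cannot tell which block is the best, so many blocks force a large second round.

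**Proposition 2.** *Let $d\ge2$ be an integer, let $Rk\ge w^2$, and put $\rho=(R/k)^{1/d}$. If the passages of the top $R$ lie in at most $d$ first-round calls on average, then the top $R$ contains at least $\rho/64$ isolated blocks. As $d$ and $\rho$ tend to infinity, it contains at least $(1-o(1))\rho$.*

For $R=N$, the hypotheses hold whenever $k\ge q$ and the first round has at most $dH$ calls.

A natural attempt is to color the calls at random with $L$ colors and to form one block per color, from the passages whose calls all have that color. Each such set is large in expectation. It may still be empty most of the time, because many passages can share the same calls. We correct this by growing each color from a random seed passage.

*Proof.* Give every passage that lies in no call a call of its own. Let $P$ be the set of passages of the top $R$ that lie in at most $d$ calls, and let $n=|P|$. The averaging hypothesis gives $n\ge R/(d+1)$.

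Fix an integer $L\ge1$. Independently, choose uniform seeds $s_1,\ldots,s_L\in P$ and a uniform color in $\{1,\ldots,L\}$ for each call. Let $F_c$ be the set of passages of $P$ that share no call with any seed $s_{c'}$ with $c'\ne c$. Define
$$V_c=\{y\in F_c:\text{ every call containing $y$ contains $s_c$ or has color $c$}\}.$$

No call meets both $V_c$ and $V_{c'}$ for $c\ne c'$. Such a call meets $F_c$, so it does not contain $s_{c'}$, and since it meets $V_{c'}$ it must have color $c'$. By symmetry it also has color $c$, a contradiction. In particular the $V_c$ are disjoint, and each one of size at least $k$ supplies an isolated block.

Fix $c$ and condition on the other seeds, which determines $F_c$. At most $Ldw$ passages of $P$ lie outside $F_c$, so $\Pr(s_c\notin F_c)\le Ldw/n$.

For $y\in F_c$, let $G_y$ be the event that all calls containing $y$ have color $c$, so that $\Pr(G_y)\ge L^{-d}$. Let $X$ count the $y\in F_c$ for which $G_y$ holds. Choosing $s_c=y$ has the same effect as recoloring the calls of $y$ with $c$. Thus, given $s_c=y$, the size of $V_c$ has the law of $X$ conditioned on $G_y$, and
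$$\Pr(s_c\in F_c,\ |V_c|<k)=\frac1n\sum_{y\in F_c}\Pr(X<k\mid G_y)\le\frac{L^d}n\,\mathbb E\bigl[X\mathbf 1_{X<k}\bigr]\le\frac{kL^d}n .$$

Since $w/R\le\sqrt{k/R}=\rho^{-d/2}$, taking expectations shows that some outcome has at least
$$L\Bigl(1-d(d+1)L\rho^{-d/2}-(d+1)(L/\rho)^d\Bigr) \tag{5}$$
isolated blocks.

If $\rho<16$, a single block proves the claim, and one exists because $R\ge w\ge k$. Otherwise take $L=\lfloor\rho/16\rfloor\ge\rho/32$. The two subtracted terms in (5) are then at most $d(d+1)4^{-d}\le3/8$ and $(d+1)16^{-d}\le3/256$, which leaves at least $L/2\ge\rho/64$ blocks. For the last claim, take $L=\lfloor(1-\varepsilon)\rho\rfloor$ with $\varepsilon>0$ fixed. Both subtracted terms then tend to zero. ∎

**Proposition 3.** *Suppose a first round has $B$ isolated blocks in the top $R$. Then some list leaves at least $Bk$ contenders in the top $R$. Any two-round schedule that has this first round and is exact to depth $R$ makes at least $B(B-1)k^2/(2w^2)$ second-round calls on some list.*

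*Proof.* Fix an order within each block and an order of the remaining passages. Consider the lists that interleave the blocks, respecting their orders, above all remaining passages. A first-round call meets at most one block, so its answer is the same on all these lists. The second round is therefore the same too. A passage in a block is beaten only by passages of that block, so it is a contender.

Let $x$ be the $i$-th passage of one block and $y$ the $j$-th of another, with $i+j\le k+1$. One of our lists begins with the $i-1$ predecessors of $x$, then the $j-1$ predecessors of $y$, then $x$, then $y$. Exchanging $x$ and $y$ gives another of our lists, with a different ordered top $k$. Only a call holding both $x$ and $y$ distinguishes the two, and this call must be in the second round. There are $\binom B2k(k+1)/2$ such pairs, and a call holds fewer than $w^2/2$. ∎

Together, the three propositions show that for $Rk\ge w^2$ the best worst-case number of contenders is
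$$\Theta\bigl(k\,(R/k)^{1/d}\bigr),$$
up to the additive term $E$. The leading constant tends to one as $d$ and $\rho$ grow.

### 2.1 Redeal

These bounds suggest a schedule, which we call **Redeal**. Its first round ranks the $dH$ hands of Proposition 1 concurrently. Its second round splits the $Q$ contenders into groups of at most $\lfloor w/2\rfloor$ and ranks every pair of groups together, as in the one-round sort of [8], or uses one call if $Q\le w$. This takes $O(1+(Q/w)^2)$ calls and orders all contenders, so Redeal is exact.

**Single-call Redeal** keeps DealRank's one final call. It sends the contenders to that call, keeping the $w$ with the best retriever ranks if there are more than $w$.

## 3 Results

**Trading the first round against the second.** Redeal divides its calls optimally between the two rounds.

**Proposition 4.** *Let $d\ge2$ and $q\le k\le w$, and suppose $E\le\max\{w,\,k(N/k)^{1/d}\}$. Among exact two-round schedules with at most $dH$ first-round calls, let $m$ be the least worst-case number of second-round calls. Then*
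$$1+m=\Theta\Bigl(1+\frac{k^2}{w^2}\Bigl(\frac Nk\Bigr)^{2/d}\Bigr).$$
*Moreover, if $N\le w^2$ or $N\ln^4N\le w^3$, then for every $k\le w$ Redeal with two deals is exact with $O(H)$ calls in total. For $N\le w^2$, the digit deals suffice.*

*Proof.* Let $\rho=(N/k)^{1/d}$. Proposition 1 gives $Q\le3k\rho+E$, and hence the upper bound. If $\rho\ge128$, Proposition 2 gives $B\ge\rho/64\ge2$ blocks, and Proposition 3 gives $m=\Omega((k\rho/w)^2)$. If $\rho<128$, the claimed lower bound is a constant.

With two deals, $Q\le3\sqrt{Nk}+E$, so the second round has $O(1+Hk/w+(E/w)^2)$ calls. It remains to check that $(E/w)^2=O(H)$. Shuffled deals have $E=O(H\ln^2N)$, which suffices when $N\ln^4N\le w^3$. When $N\le w^2$, we have $H\le w$ and $H^2\le N$. The digit deals then apply with $E=2H(1+\ln k)$, and $(E/w)^2\le4H(1+\ln w)^2/w=O(H)$. ∎

By contrast, a single split into $H$ groups of $w$ has $H$ isolated blocks. By Proposition 3, it forces $H(H-1)k^2/(2w^2)$ second-round calls, however they are chosen.

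The range of $N$ is the best possible up to the logarithm. A schedule of $O(H)$ calls makes $O(Nw)$ pairwise comparisons, and two rounds need $\Omega(N^{4/3})$ of them [4], so $O(H)$ calls require $N=O(w^3)$.

**Keeping a single final call.** On any list, DealRank cuts no more true top passages than the retriever ranked below depth $w$ [6]. Further deals push this depth down geometrically.

**Proposition 5.** *Let $d\ge2$, and consider two-round schedules whose second round is one call.*

1. *If $E<w$, single-call Redeal omits from its final call only those true top-$k$ passages that the retriever ranked below depth*
$$R_d=\frac k8\Bigl(\frac{w-E}k\Bigr)^d.$$
*It is therefore exact to every depth $R\le R_d$.*
2. *If a schedule is exact to depth $R$, and the passages of the top $R$ lie in at most $d$ first-round calls on average, then $R\le k(160\,w/k)^d$.*
3. *There is a constant $C$ such that, for $k\le w/2$ and $q\ge C\ln^3N$, the fewest calls of any exact schedule is*
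$$\Theta\Bigl(H\,\frac{\ln(N/k)}{\ln(w/k)}\Bigr).$$

*Proof.* For part 1, let $R\le R_d$. The first term of (1) is at most $\frac d{d-1}4^{-1/d}(w-E)$, which is at most $w-E$ because $(1-1/d)^d\ge1/4$. The top $R$ thus holds at most $w$ contenders, and all of them enter the final call.

For part 2, if $Rk<w^2$ then $R<k(w/k)^2$ and we are done. Otherwise, Proposition 2 gives $B\ge(R/k)^{1/d}/64$ blocks. Proposition 3 with one call gives $B\le1+\sqrt2\,w/k\le2.5\,w/k$, and the bound follows.

For the upper bound in part 3, take
$$d=\Bigl\lceil\frac{2\ln(8N/k)}{\ln(w/k)}\Bigr\rceil,$$
so that $dH+1$ has the stated order. Since $d=O(\ln N)$, we have $E=O(H\ln^3N)$, which is at most $w/4$ for large $C$. Then $(w-E)/k\ge3w/(4k)\ge\sqrt{w/k}$, so $R_d\ge N$.

For the lower bound, let an exact schedule make at most $t$ calls, so that $t\ge H$. Apply part 2 with $R=N$ and $d=\lceil t/H\rceil+1\le3t/H$. Since $w/k\ge2$, it gives $N/k\le(160\,w/k)^d\le(w/k)^{9d}$. ∎

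Parts 1 and 2 can also be solved for $k$ at $R=N$. If $E\le w/4$ at $k=w$, the largest $k\le w$ that $dH$ calls and one final call can guarantee is
$$\Theta\bigl(w\,H^{-1/(d-1)}\bigr).$$
With a single final call, doubling DealRank's first round thus improves its guarantee of $w/H$ by at most a constant factor, whatever the extra calls contain. Tripling it raises the guarantee to order $w/\sqrt H$.

**Table 1.** Calls needed for the exact top $k=w/2$ in two rounds, for $q\ge C\ln^3N$ and $2\le d\le\ln N$.

| First round | First-round calls | Second-round calls |
|---|---|---|
| One deal | $H$ | $\Theta(H^2)$ |
| Two deals | $2H$ | $\Theta(H)$ |
| Three deals | $3H$ | $\Theta(H^{2/3})$ |
| $d$ deals | $dH$ | $\Theta(H^{2/d})$ |
| $\Theta(\log H)$ deals | $\Theta(H\log H)$ | $1$ |

**Contenders against quotas.** Call an advancement rule *local* if it decides on each passage using only the answers of the first-round calls that contain it. Examples are making the quota in every hand, making it in some hand, and passing a fixed threshold on summed places. Advancing a fixed number per group, as DealRank and the stages of TourRank [5] do, is also local.

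**Proposition 6.** *After $dH$ first-round calls, a local rule that never cuts a true top-$k$ passage advances at least $Hk/(d+1)$ passages on some list.*

*Proof.* Suppose fewer than $k$ of the passages that share a call with $x$ rank above $x$. Move these passages and $x$ to the head of the list, preserving the order among the moved passages and among the rest. No call containing $x$ changes its answer, and $x$ is now in the true top $k$. The rule must therefore advance $x$ on the original list too.

We count such passages by the standard random-order argument (compare [3]). Let $x$ share a call with $\delta_x$ other passages. The mean of $\delta_x$ is at most $dw$. On a uniformly random list, fewer than $k$ of these rank above $x$ with probability
$$\min\Bigl\{1,\frac k{\delta_x+1}\Bigr\}\ge\frac k{\delta_x+k}.$$
By convexity, the expected number of passages advanced is at least $Nk/(dw+k)\ge Hk/(d+1)$. ∎

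Under a local rule, $d$ deals can thus reduce the number of advancing passages by a factor of at most $d+1$. Fitting them into one final call takes at least $H(Hk/w-1)$ first-round calls, which is $\Omega(H^2)$ for $k=w/2$.

Proposition 6 also shows that (1) needs an additive term. For $k=1$, advancing the contenders is a local rule, so some list leaves at least $H/(d+1)$ unbeaten passages. These are contenders for every $k$. For fixed $d$, the term $E$ is therefore tight up to a factor $O(\ln^2N)$.

## 4 Conclusion

We determined what repeated dealing guarantees. With $d$ deals and transitive inference, about $k(N/k)^{1/d}$ passages remain in contention, and no first round of the same cost does better. For lists of up to nearly $w^3$ passages, a second deal is enough to remove repair rounds at the optimal order of calls. With a large enough quota, logarithmically many deals reduce the second round to a single call.

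These are worst-case results for a consistent ranker, and we report no experiments. The lower bounds do not apply to schedules that are allowed to err. The gains are also asymptotic: at $N=100$, $w=20$ and $k=10$, bound (1) does not improve on the 50 contenders of one deal. The exact constant for fixed $d$, the logarithms in $E$, and explicit deals for $H^d>N$ remain open.
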